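# Deterministic Frequent Graph Mining on Streams with Deletions: The Space Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequent graphs can be tracked in very little memory while transactions are only added. We determine how much memory a deterministic one-pass miner needs when any transaction in the dataset may also be deleted. Consider streams of at most $T$ updates, frequency threshold $1/2$ and additive error $\varepsilon$. For every fixed $\eta>0$, all large $T$ and $T^{-1/2}\le\varepsilon\le 1/2-\eta$, we prove that $(T/\varepsilon)^{2/3}T^{-\eta}$ bits are necessary. This holds already for labelled graphs with $O(\log T)$ vertices and maximum degree four. On such graphs an algorithm with unrestricted running time matches the bound up to a factor $T^{o(1)}$. Summaries that can be added and subtracted exactly need $T^{1-\eta}$ bits.

The proof rests on a new theorem about sums of exponentially sparse subsets of an integer box. The same theorem closes the gap between the exponents $1/2$ and $2/3$ for deterministic $\ell_2$ heavy hitters in strict turnstile streams.

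**Categories and Subject Descriptors:** H.2.8 [Database applications]: Data Mining; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Data streams, closed mining, graphs, coresets, deletions, lower bounds

## 1. INTRODUCTION

A graph miner working on an evolving dataset has to do two things in limited memory: absorb new transactions and forget old ones. Bifet, Holmes, Pfahringer and Gavaldà [3] handle both with *coresets* of frequent closed graphs. Each batch is summarised by a weighted set of graphs, which is added when the batch arrives and subtracted when it leaves. Infrequent graphs are pruned along the way, so the result can be wrong, and the error is bounded only under statistical assumptions.

This raises a basic question. How small can a summary be if it supports both addition and removal, and is always approximately correct?

We answer this question for deterministic algorithms and arbitrary deletions. Let $T$ bound the number of updates and let $\varepsilon$ be the additive error allowed in frequencies. In the following statements $\eta>0$ is any small constant and $T$ is large.

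- At threshold $1/2$, and for $T^{-1/2}\le\varepsilon\le1/2-\eta$, every deterministic miner needs $(T/\varepsilon)^{2/3}T^{-\eta}$ bits. Graphs with $7\log_2T$ vertices, degree four and five labels suffice (Theorem 2). In particular, $T^{2/3-\eta}$ bits are needed just to tell frequency above 99% from frequency below 1%.
- If graphs have $b$-bit descriptions, then $O((T/\varepsilon)^{2/3}b^{4/3}\log^{5/3}T)$ bits suffice to estimate all frequencies, with no limit on running time (Theorem 3).
- An exactly additive summary of up to $T$ such small graphs needs $T^{1-\eta}$ bits, almost as many as the dataset itself (Theorem 4).
- The exponent $2/3$ is also optimal for deterministic $\ell_2$ heavy hitters. We obtain the corresponding tradeoff for ordinary frequent items, and a lower bound for itemsets (Theorems 5 and 6).

Both determinism and arbitrary deletions are essential. Space polynomial in $b$, $1/\varepsilon$ and $\log T$ is enough for insertions alone, for a sliding window of fixed size, or for a randomized algorithm (Section 6.2). Our lower bounds therefore do not apply to the sliding windows of [3].

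The exponent has a simple explanation. Take about $m$ graphs and an algorithm with $m$ bits. In a batch of about $m$ insertions, the algorithm cannot track the support of every pattern to within $\sqrt m$. After $\sqrt m$ batches, that is, $m^{3/2}$ updates, these errors could add up to $m$. To exploit them we must find two streams that reach the same state and agree on all but about $m$ transactions, so that their common part can be deleted. The errors must add up in one direction and cancel in all the others. Theorem 1 shows that this can be arranged.

Sections 2 and 3 fix the model and construct the hard graphs. Section 4 proves the theorem on sums of sets, and Section 5 turns it into pairs of streams. Section 6 treats graphs, Section 7 treats items and itemsets, and Section 8 concludes.

### 1.1 Related Work

The closest work is that of Kamath, Price and Woodruff [11]. They give a deterministic $\ell_2$ heavy hitters algorithm that uses $O((T/\varepsilon)^{2/3})$ words on strict turnstile streams of $T$ unit updates. For constant $\varepsilon$ their lower bound is $\Omega(\sqrt T)$, and it comes from insertion-only streams. We show that their exponent is optimal. Our algorithm follows their idea of running an insertion-only summary alongside exact sparse recovery. The summary we use is the standard merge-and-reduce construction [2].

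Other lower bounds fall into three groups:

- *Reductions to linear sketches.* Ganguly [5] proves that deterministic frequency estimation with deletions needs $\Omega(\varepsilon^{-2})$ bits, and general reductions appear in [12, 1]. These arguments need extremely long streams. Kallaugher and Price [10] show that a length restriction can make streaming much easier than sketching. Jiang, Liu and Yu [8] give a reduction for streams whose length is a sufficiently large polynomial in the dimension. Our question is the exact exponent of that length.
- *Restricted algorithms.* Zhao et al. [22] prove a lower bound for counter-based algorithms with bounded deletions. We place no restriction on the form of the state.
- *Static summaries.* Liberty et al. [13] show that sampling is essentially optimal for itemset frequency sketches. There the space is polynomial in the number of items and $1/\varepsilon$.

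Theorem 1 is of Bogolyubov type: a sum of dense sets contains a large structured set. See [18, 7] for results in abelian groups, and [20] for sums of sets of large Gaussian measure. We need sets of density $2^{-m}$ in $m$ dimensions, a loss of only $o(m)$ dimensions, and a nearly optimal number of summands. In exchange we accept approximate containment. The proof uses Maurey's method of sampling from a convex hull [16], and a decomposition of measures in the spirit of Eldan [4].

## 2. PRELIMINARIES

Graphs have vertex labels, and $g\preceq g'$ means that $g$ embeds injectively in $g'$, preserving labels and edges. A *dataset* is a multiset of graphs. The *support* of $g$ is the number of transactions containing it, and its *frequency* is the support divided by the size of the dataset.

A *stream* starts from the empty dataset. Each update inserts one transaction or deletes one that is present. This is the strict turnstile model. A deterministic algorithm *uses $S$ bits* if at each time step it has at most $2^S$ possible states between updates. Its transitions and outputs may depend arbitrarily on the time and on all parameters. It must answer correctly after every stream of length at most $T$ whose dataset is nonempty.

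We write $B$ for the Euclidean unit ball of $\mathbb R^m$ and $\gamma$ for a standard Gaussian vector. A *body* is a compact convex set, symmetric about the origin, with nonempty interior. Its norm is $\|\cdot\|_K$. The letter $c$ denotes absolute constants. We use $\operatorname{vol}(\sqrt mB)^{1/m}\le\sqrt{2\pi e}<4.5$, the formula of Steiner and the Brunn–Minkowski inequality [19], and three further facts about a body $K$.

**(F1)** There is an invertible matrix $P$ with $\mathbb E\|P\gamma\|_K\le1$ and
$$\operatorname{vol}(K)^{1/m}\le c\log(2m)\,|\det P|^{1/m}.$$
Indeed, the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier gives $P$ with $\mathbb E\|P\gamma\|_K=1$ and $\mathbb E\max_{x\in P^{-1}K}\langle\gamma,x\rangle\le cm\log(2m)$. Urysohn's inequality then bounds $\operatorname{vol}(P^{-1}K)$. See [17, Chapters 1–3].

**(F2)** (Dual Sudakov inequality [15].) For $t>0$, the ball $B$ is covered by at most $\exp(c(\mathbb E\|\gamma\|_K/t)^2)$ translates of $tK$.

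**(F3)** (Talagrand's comparison theorem [21].) If $\mathbb Ee^{\langle\theta,X\rangle}\le e^{\lambda^2\|\theta\|_2^2}$ for all $\theta$, then $\mathbb E\|X\|_K\le c\lambda\,\mathbb E\|\gamma\|_K$.

All laws other than Gaussian ones have finite support. We write $\bar\nu$ for the mean of $\nu$ and $\mathrm{KL}$ for relative entropy. The Gibbs variational formula states that
$$\log\mathbb E_\mu e^{f}=\max_\nu\,\{\mathbb E_\nu f-\mathrm{KL}(\nu\|\mu)\}.$$

## 3. FREQUENT GRAPH MINING WITH DELETIONS

To make the lower bounds widely applicable, we ask very little of the output. An *$(s,\varepsilon)$-miner* returns a set $\mathcal C$ of graphs such that:

- every graph of frequency greater than $s+\varepsilon$ is a subgraph of a member of $\mathcal C$;
- every member of $\mathcal C$ has frequency at least $s-\varepsilon$.

The frequent graphs, the frequent closed graphs and the frequent maximal graphs are all valid outputs. We use only one consequence of the definition. If some graph has frequency above $s+\varepsilon$ in one dataset and below $s-\varepsilon$ in another, then no output is valid for both.

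Let $\mathcal G_T$ be the class of graphs with at most $7\log_2T$ vertices, maximum degree four, and labels in $\{0,1,\mathsf{start},\mathsf{end},\mathsf{state}\}$. Its members have descriptions of $O(\log T\log\log T)$ bits. The next proposition shows that containment between such graphs can compute inner products.

**Proposition 1.** *For $k\ge1$ and $x,y\in\{0,1\}^k$ there are connected graphs $G_x^0,G_x^1,H_y$, with at most $6k+2$ vertices, maximum degree four and the five labels above, such that*
$$H_y\preceq G_x^{a}\iff x\cdot y\equiv a\pmod 2 .$$

*Proof.* The graph $G_x^a$ has a vertex $(i,p)$ for $0\le i\le k$ and $p\in\{0,1\}$. Label $(0,0)$ by $\mathsf{start}$, label $(k,a)$ by $\mathsf{end}$, and label the others by $\mathsf{state}$. For $1\le i\le k$ and $p,t\in\{0,1\}$, add a vertex labelled $t$ that is adjacent to $(i-1,p)$ and to $(i,\,p+x_it\bmod2)$. Finally, join $(0,0)$ to $(0,1)$. The graph $H_y$ is the path with labels
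$$\mathsf{start},\ y_1,\ \mathsf{state},\ y_2,\ \dots,\ \mathsf{state},\ y_k,\ \mathsf{end}.$$

Put $(i,p)$ in layer $2i$ and the vertices added at step $i$ in layer $2i-1$. An embedding of $H_y$ leads from layer $0$ to layer $2k$ along $2k$ edges, so it advances at every edge. The labels then determine the path, which arrives at $(k,\,x\cdot y\bmod 2)$. ∎

## 4. SUMS OF DENSE SETS

Call a set $A\subseteq\{0,\dots,\sigma-1\}^m$ *dense* if $|A|\ge(\sigma/2)^m$. Such sets will be the batches that an algorithm with $m$ bits fails to distinguish.

**Theorem 1.** *Let $0<\eta<1$, let $m$ be sufficiently large in terms of $\eta$, and let $1\le\rho\le m^2$. There are positive integers $\sigma\le m^\eta$ and $R$, with $\sigma R\le\rho m^\eta$, for which the following holds.*

*For all dense $A_1,\dots,A_R\subseteq\{0,\dots,\sigma-1\}^m$ and every orthonormal basis $u_1,\dots,u_m$, there is a subspace $V$ of codimension at most $\eta m$ such that, for each $y\in V$ with $\|y\|_2\le\rho$, some $w\in\sum_{i=1}^R(A_i-A_i)$ satisfies*
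$$|\langle w-y,u_j\rangle|\le m^\eta\qquad\text{for all }j.$$

Throughout this section $\sigma=\lceil m^{\eta/10}\rceil$. A body $K$ is *$a$-large* if
$$m^{-a}B\subseteq K\subseteq\sigma\sqrt mB\qquad\text{and}\qquad\operatorname{vol}(K)^{1/m}\ge\sigma/(\log m)^a .$$
We usually omit $a$. A statement that produces a large body from large bodies means that the new parameter depends only on $\eta$ and the old parameters, once $m$ is sufficiently large. We apply such statements a number of times that depends only on $\eta$. The letter $\Lambda$ denotes a constant power of $\log m$, which may change from line to line.

The plan is to approximate a large body by averages of $R$ differences, with an error that is $\sigma$ times smaller than a prescribed large body. A smaller group of sets then corrects that error, and so on.

### 4.1 Large Bodies

**Proposition 2.** *Every large body $K$ contains a large body $K_1$ for which there is a symmetric positive definite matrix $P$ satisfying, with $\mathcal E=PB$,*
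$$\mathbb E\|P\gamma\|_{K_1}\le\tfrac12,\qquad \mathcal E\subseteq K_1\subseteq4\sqrt m\,\mathcal E,\qquad(\det P)^{1/m}\ge\sigma/\Lambda .$$

*Proof.* Let $K$ be $a$-large. By (F1) there is $P_0$ with $\mathbb E\|P_0\gamma\|_K\le1/8$ and $|\det P_0|^{1/m}\ge\sigma/\Lambda$. Put
$$\tau=m^{-a-1/2}/8,\qquad P=(P_0P_0^{\mathsf T}+\tau^2I)^{1/2}.$$
Then $\det P\ge|\det P_0|$. Also $P\gamma$ has the law of $P_0\gamma+\tau\gamma'$, where $\gamma'$ is an independent copy of $\gamma$. Hence $\mathbb E\|P\gamma\|_K\le1/4$.

Let $K_1=K\cap4\sqrt m\,\mathcal E$, so that $\mathbb E\|P\gamma\|_{K_1}\le1/2$. For a unit vector $u$, Jensen's inequality gives $\mathbb E\|P\gamma\|_{K_1}\ge\sqrt{2/\pi}\,\|Pu\|_{K_1}$. Therefore $\tau B\subseteq\mathcal E\subseteq K_1$.

Finally, $P\gamma\in K_1$ with probability at least $1/2$, and the density of $P\gamma$ is at most $(2\pi)^{-m/2}/\det P$. Thus $\operatorname{vol}(K_1)\ge\det P$. ∎

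The convex hull of many lattice points can have volume zero. A very small thickening repairs this.

**Proposition 3.** *Let $a>0$ be a constant. If $X\subseteq\mathbb Z^m\cap\sigma\sqrt mB$ and $|X|\ge(\sigma/\Lambda)^m$, then*
$$\operatorname{vol}(\operatorname{conv}X+m^{-a}B)^{1/m}\ge\sigma/\Lambda' ,$$
*where $\Lambda'$ is another constant power of $\log m$.*

*Proof.* Let $f(t)=\operatorname{vol}(\operatorname{conv}X+tB)^{1/m}$. By Steiner's formula $f^m$ is a polynomial with nonnegative coefficients, so $\log f$ is convex in $\log t$.

The unit cubes centred on $X$ have disjoint interiors, so $f(\sqrt m)\ge\sigma/\Lambda$. Also $f(\sigma\sqrt m)\le9\sigma$. The number $\kappa=\log(m^{a+1/2})/\log\sigma$ is bounded by a constant, and convexity gives
$$f(m^{-a})\ \ge\ \frac{f(\sqrt m)^{1+\kappa}}{f(\sigma\sqrt m)^\kappa}\ \ge\ \frac{\sigma}{9^\kappa\Lambda^{1+\kappa}}.\qquad∎$$

### 4.2 Subgaussian Laws on Differences

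In this subsection and the next, fix $K_1$, $P$ and $\mathcal E$ as in Proposition 2. Write $(x,y)=\langle P^{-1}x,P^{-1}y\rangle$ and $|x|=(x,x)^{1/2}$. The unit ball of $|\cdot|$ is $\mathcal E$.

**Proposition 4.** *Let $A$ be dense and let $C\subseteq K_1$ be large. There is a symmetric law $\mu$ on $(A-A)\cap\frac12C$, with all atoms at most $(\Lambda/\sigma)^m$, such that*
$$\mathbb E_\mu e^{(\theta,x)}\le e^{|\theta|^2}\qquad\text{for all }\theta.\tag{1}$$

*Proof.* The integral over $t$ of the cardinality of $A\cap(t+C/4)$ is $|A|\operatorname{vol}(C/4)$. The integrand vanishes outside $2\sigma\sqrt mB$, whose volume is at most $(9\sigma)^m$. So for some $t$, the set $A'=A\cap(t+C/4)$ has at least $(\sigma/\Lambda)^m$ points.

Define $\Xi(u)=\sum_{x\in A'}e^{-|x-u|^2/2}$, and let $u^*$ maximise it. Every $x\in A'$ has $|x-t|\le\sqrt m$, so
$$\Xi(u^*)\ge\Xi(t)\ge|A'|e^{-m/2}.$$
The law $p(x)=e^{-|x-u^*|^2/2}/\Xi(u^*)$ on $A'$ therefore has atoms at most $(\Lambda/\sigma)^m$. Moreover,
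$$\mathbb E_pe^{(\theta,x-u^*)}=e^{|\theta|^2/2}\,\frac{\Xi(u^*+\theta)}{\Xi(u^*)}\le e^{|\theta|^2/2}.$$
Take $\mu$ to be the law of the difference of two independent samples from $p$. ∎

To move the mean we must reweight $\mu$, and this can destroy (1). The next proposition restores it, at the price of a random displacement of the mean that is small in $|\cdot|$.

**Proposition 5.** *Suppose that $\mu$ satisfies (1) and $\mathrm{KL}(\nu\|\mu)\le q$. There is a random law $\nu^*$ on the support of $\mu$, taking finitely many values, such that*
$$\mathbb E\bar\nu^*=\bar\nu,\qquad\mathbb E|\bar\nu^*|^2\le8q,$$
*and every value of $\nu^*$ satisfies*
$$\mathbb E_{\nu^*}e^{(\theta,x-\bar\nu^*)}\le e^{2|\theta|^2}\qquad\text{for all }\theta.\tag{2}$$

*Proof.* For a law $\pi$ on the support of $\mu$, the Gibbs formula and (1), with $\theta=\bar\pi/2$, give $\mathrm{KL}(\pi\|\mu)\ge|\bar\pi|^2/4$. Hence
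$$\psi(\pi):=\mathrm{KL}(\pi\|\mu)-|\bar\pi|^2/8\ \ge\ |\bar\pi|^2/8 .$$

Choose $\nu^*$ to minimise $\mathbb E\psi(\nu^*)$ subject to $\mathbb E\bar\nu^*=\bar\nu$. The minimum is attained with finitely many values, because the set of pairs $(\bar\pi,\psi(\pi))$ is compact and so is its convex hull. Then $\mathbb E\psi(\nu^*)\le\psi(\nu)\le q$, which gives $\mathbb E|\bar\nu^*|^2\le8q$.

Let $\pi$ be a value taken with positive probability, and let $\pi'$ be any law on its support. For small $\lambda>0$ we can write $\pi=\lambda\pi'+(1-\lambda)\pi''$ with $\pi''$ a law. Replacing $\pi$ by these two values preserves the constraint. By minimality,
$$0\le\lambda\psi(\pi')+(1-\lambda)\psi(\pi'')-\psi(\pi).$$
The right-hand side equals
$$\lambda\mathrm{KL}(\pi'\|\pi)+(1-\lambda)\mathrm{KL}(\pi''\|\pi)-\frac{\lambda}{1-\lambda}\cdot\frac{|\bar\pi'-\bar\pi|^2}{8},$$
and its middle term is $O(\lambda^2)$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\mathrm{KL}(\pi'\|\pi)\ge|\bar\pi'-\bar\pi|^2/8$. The Gibbs formula now yields
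$$\log\mathbb E_\pi e^{(\theta,x-\bar\pi)}\le\max_z\,\{(\theta,z)-|z|^2/8\}=2|\theta|^2.\qquad∎$$

### 4.3 Reducing the Error

The following is the main step. It represents a target as a sum of differences and two errors. One error is small in $K_1$. The other lies in a prescribed body, and its bound in $|\cdot|$ is $\sigma$ times smaller than that of the target.

**Proposition 6.** *Let $C\subseteq K_1$ be large, let $r\ge1$ and $R\ge\sigma^5$, and let $A_1,\dots,A_R$ be dense. There is a large body $C'\subseteq K_1$ such that*
$$R\,(C'\cap r\mathcal E)\ \subseteq\ \sum_{i=1}^R(A_i-A_i)+R\Big(C\cap\frac r\sigma\mathcal E\Big)+\frac{4R}\sigma K_1 .$$

*Proof.* Let $\mu_i$ be the law given by Proposition 4 for $A_i$ and $C$. By (F2), applied to $P^{-1}K_1$, we can cover $r\mathcal E$ by $N$ cells $y_\ell+K_1/\sigma$, where
$$q:=\log(4N)\le cr^2\sigma^2 .$$
Define the symmetric compact convex sets
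$$Z_i=\{\bar\nu:\mathrm{KL}(\nu\|\mu_i)\le q\},\qquad Z=\frac1R\sum_iZ_i .$$

*Construction of $C'$.* Call $\ell$ *bad* if $y_\ell+2K_1/\sigma$ is disjoint from $Z$. For each bad $\ell$, choose a strictly separating vector $\theta_\ell$. Writing $h_{i\ell}=\max_{z\in Z_i}(\theta_\ell,z)$, we have
$$(\theta_\ell,y)>\frac1R\sum_ih_{i\ell}\qquad\text{for all }y\in y_\ell+2K_1/\sigma.\tag{3}$$

The event $(\theta_\ell,x)>h_{i\ell}$ has $\mu_i$-probability less than $e^{-q}$. Otherwise, conditioning on it would give a law of relative entropy at most $q$ whose mean lies outside $Z_i$. By symmetry and a union bound, the set
$$X_i=\{x\in\operatorname{supp}\mu_i:\ |(\theta_\ell,x)|\le h_{i\ell}\text{ for all bad }\ell\}$$
has $\mu_i$-probability at least $1/2$. It therefore has at least $(\sigma/\Lambda)^m$ points. Put
$$C'=\frac1R\sum_i\operatorname{conv}X_i+\frac1\sigma K_1 .$$

This body lies in $C/2+K_1/\sigma\subseteq K_1$. The summand $K_1/\sigma$ contains $m^{-a}B$ for a constant $a$. Hence Proposition 3 and the Brunn–Minkowski inequality show that $C'$ is large. By (3), $C'$ meets no cell with a bad index.

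*Representation of a point.* Let $y\in C'\cap r\mathcal E$. It lies in a cell whose index is not bad. So there are $z_i\in Z_i$ such that $z=\frac1R\sum_iz_i$ satisfies $y-z\in3K_1/\sigma$.

Apply Proposition 5, independently for each $i$, to a law that witnesses $z_i\in Z_i$. This gives random laws $\nu_i^*$ with means $z_i^*$. The vector $v=\frac1R\sum_i(z_i-z_i^*)$ is an average of independent centred vectors, so for large $m$
$$\mathbb E|v|^2\le\frac{8q}R\le\frac{r^2}{\sigma^2}.$$
Fix an outcome with $|v|\le r/\sigma$. All $z_i$ and $z_i^*$ lie in $C/2$, so $v\in C\cap(r/\sigma)\mathcal E$.

Now draw $x_i\in A_i-A_i$ independently from the fixed laws $\nu_i^*$, and put $e=\sum_i(z_i^*-x_i)$. By (2), $\mathbb E\exp((\theta,e))\le\exp(2R|\theta|^2)$. Applying (F3) to $P^{-1}e$ and $P^{-1}K_1$ gives
$$\mathbb E\|e\|_{K_1}\le c\sqrt R\le R/\sigma .$$
Fix an outcome with $e\in(R/\sigma)K_1$. The identity
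$$Ry=\sum_ix_i+Rv+e+R(y-z)$$
completes the proof. ∎

Let $J$ be the least integer with $\sigma^{J-1}\ge4\sqrt m$. It is bounded in terms of $\eta$.

**Proposition 7.** *Let $K$ be large, let $R\ge\sigma^5$, and let $A_1,\dots,A_{JR}$ be dense. There is a large body $K'$ such that*
$$RK'\subseteq\sum_{i=1}^{JR}(A_i-A_i)+\frac R\sigma K .$$

*Proof.* Apply Proposition 2 to the large body $K/(4J+1)$, and put $C_0=K_1$. Divide the sets into $J$ groups of size $R$. For $t=1,\dots,J$, obtain $C_t$ from $C_{t-1}$ by Proposition 6, using group $t$ and $r=\sigma^{t-1}$. Chaining the inclusions gives
$$R(C_J\cap\sigma^{J-1}\mathcal E)\subseteq\sum_{i=1}^{JR}(A_i-A_i)+R(C_0\cap\sigma^{-1}\mathcal E)+\frac{4JR}\sigma K_1 .$$
We have $C_J\subseteq K_1\subseteq\sigma^{J-1}\mathcal E$ and $\mathcal E\subseteq K_1$. So $K'=C_J$ has the required property. ∎

### 4.4 Proof of Theorem 1

Let $h\ge5$ be the least integer with $\sigma^h\ge\rho$, and put $R=\sigma^{h+1}$. Then $h$ is bounded in terms of $\eta$, and $\sigma R\le\rho\sigma^7\le\rho m^\eta$.

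Let $Q=\{x:|\langle x,u_j\rangle|\le1\text{ for all }j\}$. The body $K^{(4)}=\sigma Q$ is large. For $t=5,\dots,h$, apply Proposition 7 to $K^{(t-1)}$ with $J\sigma^t$ unused sets. This gives a large body $K^{(t)}$ such that $\sigma^tK^{(t)}$ lies in the sum of their difference sets and $\sigma^{t-1}K^{(t-1)}$.

At most $2J\sigma^h\le R$ sets are used, and the remaining difference sets contain $0$. Therefore
$$\sigma^hK^{(h)}\subseteq\sum_{i=1}^R(A_i-A_i)+\sigma^5Q .\tag{4}$$

Apply Proposition 2 to $K^{(h)}$, and let $p_1,\dots,p_m$ be the eigenvalues of $P$. Since $K^{(h)}\subseteq\sigma\sqrt mB$,
$$\sqrt{\frac2{\pi m}}\sum_ip_i\le\mathbb E\|P\gamma\|_2\le\frac{\sigma\sqrt m}2 ,$$
so $\sum_ip_i\le\sigma m$. Suppose that exactly $d$ eigenvalues are less than $1$. Using $p\le\sigma e^{p/\sigma}$ for the others gives
$$(\sigma/\Lambda)^m\le\det P\le\sigma^{m-d}e^m .$$
Hence $d=O(m\log\log m/\log m)$, which is at most $\eta m$ for large $m$.

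Let $V$ be spanned by the eigenvectors whose eigenvalues are at least $1$. Then $B\cap V\subseteq PB\subseteq K^{(h)}$. Since $\sigma^h\ge\rho$ and $\sigma^5\le m^\eta$, the theorem follows from (4). ∎

## 5. INDISTINGUISHABLE STREAMS

We first extract a single vector that is well aligned with a basis vector.

**Proposition 8.** *Let $0<\eta<1$, let $m$ be sufficiently large in terms of $\eta$, and let $0<\alpha\le1-\eta$. There are positive integers $\sigma\le m^\eta$ and $R$, with $\sigma R\le(1+\alpha\sqrt m)m^\eta$, such that the following holds. For all dense $A_1,\dots,A_R$ and every orthonormal basis $(u_j)$, some $w\in\sum_i(A_i-A_i)$ and some $j$ satisfy*
$$\langle w,u_j\rangle>\alpha\|w\|_2,\qquad\|w\|_2\le m^{1/2+\eta}.$$

*Proof.* Put $\delta=\eta/4$ and $\alpha'=\max\{\alpha,m^{-1/2}\}$, which is at most $1-4\delta$ for large $m$. Apply Theorem 1 with $\delta$ in place of $\eta$, and with
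$$\rho=\alpha'm^{1/2+\delta}/\delta .$$
Then $\sigma R\le\rho m^\delta\le(1+\alpha\sqrt m)m^\eta$.

Let $\Pi$ be the orthogonal projection onto $V$. Its trace is at least $(1-\delta)m$, so $\langle\Pi u_j,u_j\rangle\ge1-\delta$ for some $j$. Let $w$ approximate $y=\rho\Pi u_j$ as in the theorem. Then
$$\langle w,u_j\rangle\ge(1-\delta)\rho-m^\delta\ge(1-2\delta)\rho$$
and
$$\|w\|_2\le\rho+m^{1/2+\delta}=(1+\delta/\alpha')\rho .$$
It follows that $\alpha'\|w\|_2\le(1-3\delta)\rho<\langle w,u_j\rangle$. Also $\|w\|_2\le2m^{1/2+\delta}/\delta\le m^{1/2+\eta}$. ∎

Fix transactions $a_x$ and $a'_x$, not necessarily distinct, for each of the $m$ coordinates $x$. For $w\in\mathbb Z^m$, let $\mathcal D(w)$ contain $w_x^+=\max\{w_x,0\}$ copies of $a_x$ and $w_x^-=\max\{-w_x,0\}$ copies of $a'_x$. Both $\mathcal D(w)$ and $\mathcal D(-w)$ have size $\|w\|_1$.

**Proposition 9.** *Let $\eta,m,\alpha$ be as in Proposition 8, and let $(u_j)$ be an orthonormal basis. For every deterministic algorithm using at most $m$ bits, there are $w$ and $j$ with $\langle w,u_j\rangle>\alpha\|w\|_2$, and two streams of equal length at most*
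$$2(m+\alpha m^{3/2})\,m^\eta ,$$
*that end in the same state with datasets $\mathcal D(w)$ and $\mathcal D(-w)$.*

*Proof.* Take $\sigma$ and $R$ from Proposition 8. For $v\in\{0,\dots,\sigma-1\}^m$, the *batch* of $v$ inserts $v_x$ copies of $a_x$ and $\sigma-v_x$ copies of $a'_x$, for every $x$, in a fixed order. Every batch has length $\sigma m$.

Let $s_0$ be the initial state. Given $s_{i-1}$, the $\sigma^m$ batches lead to at most $2^m$ states. Let $s_i$ be the most common one, and let $A_i$ be the set of vectors leading to it. Each $A_i$ is dense.

Write the vector from Proposition 8 as $w=\sum_i(v_i-v_i')$, with $v_i,v_i'\in A_i$. The batch sequences $v_1,\dots,v_R$ and $v'_1,\dots,v'_R$ both lead to $s_R$.

Put $v=\sum_iv_i$ and $v'=\sum_iv_i'$. Append the same deletions to both streams: for each $x$, delete $\min\{v_x,v'_x\}$ copies of $a_x$ and $\sigma R-\max\{v_x,v'_x\}$ copies of $a'_x$. These deletions are legal in both streams, and they leave $\mathcal D(w)$ and $\mathcal D(-w)$. The final states agree, and the length is at most $2\sigma Rm$. ∎

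## 6. FREQUENT GRAPH MINING ON DATA STREAMS

We now prove the lower bound, give a matching algorithm, and then consider summaries that are exactly additive.

### 6.1 The Lower Bound

**Theorem 2.** *Let $0<\eta<1/2$, let $T$ be sufficiently large in terms of $\eta$, and let $T^{-1/2}\le\varepsilon\le1/2-\eta$. Every deterministic $(1/2,\varepsilon)$-miner for streams of at most $T$ updates over $\mathcal G_T$ uses more than $(T/\varepsilon)^{2/3}T^{-\eta}$ bits.*

*Proof.* Let $M=(T/\varepsilon)^{2/3}T^{-\eta}$, so that $T^{2/3-\eta}\le M\le T^{1-\eta}$. Choose $m=2^k$ with $M\le m<2M$. Then $m\le T$ and $6k+2\le7\log_2T$.

Index the coordinates by $x\in\{0,1\}^k$. Take $a_x=G_x^0$ and $a'_x=G_x^1$, and use the orthonormal basis
$$u_y(x)=(-1)^{x\cdot y}/\sqrt m .$$
By Proposition 1, the frequency of $H_y$ in $\mathcal D(\pm w)$ is
$$\frac12\pm\frac{\sqrt m\,\langle w,u_y\rangle}{2\|w\|_1}.\tag{5}$$

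Suppose that the miner uses at most $M$ bits. Apply Proposition 9 with $\eta/2$ in place of $\eta$, and with $\alpha=2\varepsilon$. The resulting streams have length at most
$$2(m+2\varepsilon m^{3/2})T^{\eta/2}\le4T^{1-\eta/2}+12T^{1-\eta}\le T .$$
For some $y$ we have $\langle w,u_y\rangle>2\varepsilon\|w\|_2$, and $\|w\|_1\le\sqrt m\|w\|_2$. By (5), the frequency of $H_y$ is above $1/2+\varepsilon$ after one stream and below $1/2-\varepsilon$ after the other. The miner gives the same output on both, a contradiction. ∎

An $(s,\varepsilon)$-miner is also a $(1/2,\ \varepsilon+|s-1/2|)$-miner. So for any fixed $s\in(0,1)$ and fixed $\varepsilon<\min\{s,1-s\}$, the space needed is at least $T^{2/3-o(1)}$.

### 6.2 A Matching Algorithm

Let $\mathcal G$ be a class of graphs, closed under subgraphs, whose members have distinct $b$-bit codes. Figure 1 shows the algorithm. Its two summaries record the inserted and the deleted graphs. Each summary has levels $0,1,2,\dots$, and a graph on level $h$ has weight $2^h$.

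```
DeletionMiner(T, ε)
    Input: A stream of at most T updates.
    Output: On request, an estimate of every support.

 1  L ← ⌈(T log₂T / ε)^(2/3) · b^(1/3)⌉
 2  p ← least prime greater than max(2^b, T)
 3  for every update (g, sign)
 4     do add sign · code(g)^i to F[i] mod p, for 0 ≤ i < 2L
 5        put g on level 0 of Summary[sign]
 6        while some level h of Summary[sign] holds 2L graphs
 7           do move a balanced half to level h+1
 8              discard the other half
 9  on request
10     if F[0] ≤ L
11        then recover the dataset from F and count exactly
12        else return support in Summary[+] minus support in Summary[−]
```

**Figure 1: The DeletionMiner algorithm**

A choice of $L$ out of $2L$ graphs is *balanced* if, for every $g\in\mathcal G$, twice its support in the chosen half differs from its support in the whole by at most $\sqrt{2L(b+1)}$.

**Theorem 3.** *For $T\ge2$ and $0<\varepsilon<1$, DeletionMiner deterministically estimates the frequency of every $g\in\mathcal G$ within $\varepsilon$, using $O((T/\varepsilon)^{2/3}b^{4/3}\log^{5/3}T)$ bits. It therefore gives an $(s,\varepsilon)$-miner for every $s$.*

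*Proof.* Pair the $2L$ graphs and keep a random member of each pair. By Hoeffding's inequality, a given $g$ violates the balance condition with probability at most $2e^{-(b+1)}$. Since $2^b\cdot2e^{-(b+1)}<1$, a balanced half exists, and exhaustive search finds one.

If a summary has received $t$ graphs, its level $h$ has been halved at most $t/(2^{h+1}L)$ times. Each halving changes any weighted support by at most $2^h\sqrt{2L(b+1)}$. So each level contributes an error of at most $t\sqrt{b/L}$. At most $\log_2T$ levels are ever halved. The error on line 12 is therefore at most
$$T\log_2T\,\sqrt{b/L}\le\varepsilon L .$$
The value $F[0]$ is the size of the dataset, so this is enough when $F[0]>L$.

Two datasets of size at most $L$ differ on at most $2L$ graphs, by multiplicities smaller than $p$. Since Vandermonde matrices are invertible, the array $F$ distinguishes them. So line 11 is exact.

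The summaries and $F$ occupy $O(Lb\log T)$ bits. To mine, return the graphs whose estimated frequency is at least $s$. ∎

On $\mathcal G_T$, Theorems 2 and 3 together give space $(T/\varepsilon)^{2/3}T^{\pm o(1)}$. The algorithm processes one transaction at a time, but it is not time-efficient, and it does not certify that a pattern is closed.

The easier settings mentioned in the introduction can now be compared. Without deletions, one summary with $L=\lceil b\varepsilon^{-2}\log_2^2T\rceil$ suffices, by the same error bound. A sliding window of fixed size can be covered by $O(1/\varepsilon)$ consecutive batches with one such summary each. With randomization, $O(b/\varepsilon^2)$ samples from the current dataset suffice, and each can be maintained under deletions in space polynomial in $b$, $1/\varepsilon$ and $\log T$ [9].

### 6.3 Additive Coresets

The coresets of [3] are combined by adding and subtracting weights, and only pruning keeps this from being exact. Call a summary $\Phi$ *additive* if it takes values in an abelian group and $\Phi(\mathcal D\uplus\mathcal D')=\Phi(\mathcal D)+\Phi(\mathcal D')$. Every deterministic linear sketch has this form.

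**Theorem 4.** *Let $0<\eta<1/2$, let $T$ be sufficiently large, and let $0\le\varepsilon\le1/2-\eta$. Suppose that, for nonempty datasets of at most $T$ graphs from $\mathcal G_T$, an additive summary $\Phi$ takes at most $2^S$ values and determines a valid $(1/2,\varepsilon)$-mining output. Then $S>T^{1-\eta}$.*

*Proof.* Suppose not, and choose a power of two $m$ with $T^{1-\eta}\le m<2T^{1-\eta}$. Use the graphs and basis from Theorem 2. Take $\sigma$ and $R$ from Proposition 8, with $\eta/2$ in place of $\eta$ and $\alpha=1-\eta$.

A batch has $\sigma m\le m^{1+\eta/2}\le T$ graphs. So there is a dense set $A$ of vectors whose batches have the same summary. The homomorphism
$$\varphi(v)=\sum_xv_x\big(\Phi(\{a_x\})-\Phi(\{a'_x\})\big)$$
vanishes on $A-A$.

Let $w$ be the vector from Proposition 8 with all $A_i=A$. Then $\Phi(\mathcal D(w))-\Phi(\mathcal D(-w))=\varphi(w)=0$. Both datasets have size $\|w\|_1\le m^{1+\eta/2}\le T$. Since $\alpha\ge2\varepsilon$, equation (5) shows that no output is valid for both. ∎

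For constant error, exact additivity thus raises the optimal exponent from $2/3$ to $1$.

## 7. FREQUENT ITEMS AND ITEMSETS

Let $f$ be the vector of item counts. The *$\varepsilon$-$\ell_p$ heavy hitters* problem asks for a set that contains every item with $f_i\ge\varepsilon\|f\|_p$ and no item with $f_i\le\varepsilon\|f\|_p/2$. For $p=1$ this is the frequent items problem.

**Theorem 5.** *Let $0<\eta<1/2$ and let $T$ be sufficiently large. On streams of at most $T$ updates over $T$ items, a deterministic algorithm needs*

1. *at least $(T/\varepsilon)^{2/3}T^{-\eta}$ bits for $\varepsilon$-$\ell_2$ heavy hitters, if $T^{-1/2}\le\varepsilon\le1-\eta$;*
2. *at least $\min\{\varepsilon^{-2},\sqrt{T/\varepsilon}\}\,T^{-\eta}$ bits for $\varepsilon$-$\ell_1$ heavy hitters, if $1/T\le\varepsilon\le1$.*

*Proof.* Let $M\le T^{1-\eta}$ be the claimed bound. Streams of a single insertion already force $\log_2T$ bits, so we may assume $M\ge\log_2T$. Suppose that fewer than $M$ bits are used, and put $m=\lceil M\rceil$.

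Apply Proposition 9 with $\eta/2$ in place of $\eta$, with $2m$ distinct items, and with the standard basis. Item $a_j$ then has count $w_j>\alpha\|w\|_2$ in $\mathcal D(w)$ and count zero in $\mathcal D(-w)$. The count vector of $\mathcal D(w)$ has $\ell_p$ norm $\|w\|_p$.

For the first claim take $\alpha=\varepsilon$. The streams have length at most $T$, by the calculation in Theorem 2.

For the second take $\alpha=\varepsilon\sqrt m\le\sqrt2\,T^{-\eta/2}$. Then $w_j>\varepsilon\|w\|_1$, and the length is at most $2(m+\varepsilon m^2)T^{\eta/2}\le T$.

In both cases $a_j$ must be reported after one stream and omitted after the other, a contradiction. ∎

Both bounds are tight up to $T^{o(1)}$. The first matches [11, Theorem 6.1]. For the second, $\varepsilon^{-2}\operatorname{polylog}T$ bits suffice by [6]. Alternatively, replace the two summaries in Figure 1 by Misra–Gries summaries [14] with $L=\lceil2\sqrt{T/\varepsilon}\rceil$ counters. Their total error is at most $T/L\le\varepsilon L/4$, which is enough whenever line 11 does not apply.

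Miners for itemsets are defined as in Section 3, with set inclusion in place of $\preceq$.

**Theorem 6.** *For every $0<\eta<1/2$ there are constants $s,\varepsilon>0$ such that, for all large $T$, deterministic $(s,\varepsilon)$-mining of itemsets over at most $T^\eta$ items, on streams of at most $T$ updates, needs $T^{2/3-\eta}$ bits.*

*Proof.* Put $t=\lceil1/\eta\rceil$, $s=2^{-t-1}$, $\varepsilon=s/2$ and $\delta=2^{-t}/20$. Choose $m=2^{tk}$ with $T^{2/3-\eta}\le m<2^tT^{2/3-\eta}$.

The items are the pairs $(i,v)$ with $1\le i\le t$ and $v\in\{0,1\}^k$. For large $T$ there are at most $T^\eta$ of them. For $x=(x_1,\dots,x_t)\in(\{0,1\}^k)^t$, let $a_x$ contain $(i,v)$ exactly when $x_i\cdot v$ is even, and let $a'_x$ be empty.

Let $I_y=\{(i,y_i):1\le i\le t\}$, and let $X_y$ be the set of $x$ with $I_y\subseteq a_x$. Then $|X_y|\ge2^{-t}m$, and the basis vector $u_y$ from Theorem 2 equals $m^{-1/2}$ on $X_y$.

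Suppose that at most $m$ bits are used. Apply Proposition 9 with $\min\{\eta,\delta^2\}$ in place of $\eta$, and with $\alpha=1-\delta^2$. The streams have length at most $4m^{3/2+\eta}\le T$. The unit vector $\hat w=w/\|w\|_2$ satisfies, for some $y$,
$$\|\hat w-u_y\|_1\le2\delta\sqrt m,\qquad\sqrt m/2\le\|\hat w\|_1\le\sqrt m .$$
The frequency of $I_y$ in $\mathcal D(\pm w)$ is $\sum_{x\in X_y}\hat w_x^\pm/\|\hat w\|_1$. So it is at least $2^{-t}-2\delta>s+\varepsilon$ in $\mathcal D(w)$, and at most $4\delta<s-\varepsilon$ in $\mathcal D(-w)$. This is a contradiction. ∎

## 8. CONCLUSIONS

We have determined, up to a factor $T^{o(1)}$, the deterministic space needed to mine small frequent graphs under arbitrary deletions, for threshold $1/2$ and the stated range of errors. At constant error there are three regimes. Polylogarithmic space suffices if transactions are only inserted or leave a fixed window in order. Arbitrary deletions require $T^{2/3-o(1)}$ bits. Exactly additive coresets require $T^{1-o(1)}$ bits.

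Three questions remain. Can the factor $T^{o(1)}$ be made polylogarithmic? What is the exponent for itemsets over polylogarithmically many items, a case that Theorem 6 does not cover? For which graph classes can the optimal space be combined with fast updates?
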